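# Soft Masks Leak: A Temperature Threshold for Sparse Invariant Risk Minimization in a Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Invariant Risk Minimization (SparseIRM) is justified by a sample bound that is logarithmic in the number of features $d$. That bound concerns binary masks, whereas the method is trained with Gumbel-Softmax masks at a temperature $\tau$. We determine how far the guarantee extends to the trained objective. We use a Gaussian version of the original linear model, with the IRMv1 penalty, a constant fraction of spurious features, and a budget equal to the fixed number of invariant features. For $\tau$ in any compact subset of $(0,2)$, the sample complexity with the best penalty weight is
$$\Theta\Big(\log d+\big(\textstyle\sum_{j\le d}j^{-1/\tau}\big)^2\Big).$$
This is $\log d$ for fixed $\tau<1$, $\log^2d$ at the published value $\tau=1$, and $d^{2-2/\tau}$ for fixed $1<\tau<2$. For $\tau>2$ and large $d$, no sample size suffices. We also prove a barrier to training for $1\le\tau<2$ and large $d$. Once the weights are fitted at the uniform initial mask, every small-step descent method returns an essentially zero model. This holds for every penalty weight, even with infinite data.

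## 1. Introduction

Invariant Risk Minimization (IRM) looks for features on which one predictor is optimal in all training environments (Arjovsky et al., 2019). Zhou et al. (2022) observed that its penalty is uninformative once the model can interpolate. Their remedy, SparseIRM, allows only $K$ features. In a linear model with $K$ equal to the number of invariant features, their Theorem 1 states that $O(\log d)$ samples identify the invariant ones.

The theorem and the algorithm concern different problems:

- The theorem minimizes over binary masks with at most $K$ ones.
- The algorithm minimizes over probabilities $s_j$ with $\sum_js_j\le K$. It replaces each Bernoulli variable by a continuous Gumbel-Softmax gate at temperature $\tau=1$.

This replacement changes what the budget means. Suppose the budget is spread evenly over $d$ features. Only about $K$ gates exceed $1/2$, but the $j$-th largest gate is still about $(K/j)^{1/\tau}$. For $1\le\tau<2$, the sum of the gates diverges with $d$ while its variance stays bounded. The model can therefore average many spurious features through gates that are almost closed. We show that this effect determines the behavior of the relaxed problem.

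For the linear model of Section 3.2, our contributions are as follows:

- We find, up to constants, the range of penalty weights for which the relaxed problem recovers the invariant predictor. This gives matching upper and lower bounds on its sample complexity (Section 4.1).
- We show that for $1\le\tau<2$, descent from the fitted uniform mask is trapped, even when the global minimum is correct (Section 4.2).
- We show that clipping small gates to zero restores the $O(\log d)$ guarantee for global minimization (Section 4.3).

**Notations.** The symbol $\circ$ denotes the entrywise product, and $w_T$ is the restriction of $w$ to an index set $T$. We write $\|z\|_\Sigma^2=z^\top\Sigma z$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

## 2. Related Work

### 2.1. Failures of Invariance Penalties

IRM builds on invariant prediction (Peters et al., 2016). Rosenfeld et al. (2021) and Kamath et al. (2021) give failures at the population level, and Wald et al. (2022) show that interpolation can preclude invariance. The idea that an accurate spurious predictor can have a small IRMv1 penalty is known. It appears in Rosenfeld et al. (2021) and in arXiv:2505.16126. We show that such a predictor fits within a constant budget once the mask is relaxed.

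### 2.2. Sparse Invariant Learning

The closest works are Zhou et al. (2022) and Du & Banerjee (2025). The latter correct the original analysis, obtain bounds logarithmic in $d$, and give guarantees for an efficient implementation. Fan et al. (2024), Zhang et al. (2026) and Feng et al. (2026) study related sparse invariant estimators. These analyses concern exactly sparse models.

Gumbel masks are also used by Zhang et al. (2021) and Gu et al. (2024). Gu et al. (2025) note that this approach has no optimization guarantee, and they prove that invariance pursuit is NP-hard in the worst case. Our lower bounds concern the relaxation itself, and they hold on instances whose spurious features can be recognized from their variances alone. We know of no earlier sample complexity bound for the relaxed objective.

### 2.3. Stochastic Gates

The gates are due to Jang et al. (2017) and Maddison et al. (2017). Zhou et al. (2021) combined them with a global budget. We use the familiar fact that mask noise acts as a quadratic regularizer (Wager et al., 2013). LeJeune et al. (2021) show that optimizing the noise parameters turns this regularizer into a sparsity penalty, and our Lemma 2 is in that spirit. Clipped gates come from Louizos et al. (2018). Yamada et al. (2020) report that logistic gate noise harms feature selection.

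## 3. Investigating the Effects of Temperature on SparseIRM

We first state the relaxed problem and then exhibit the point responsible for its failures.

### 3.1. Preliminaries

There are two environments $e\in\{1,2\}$ with $n$ independent samples each. For $z\in\mathbb R^d$, let
$$\hat r^e(z)=\hat{\mathbb E}^e(y-z^\top x)^2,\qquad g^e(z)=\tfrac12\nabla\hat r^e(z).$$
As in Appendix B.2 of Zhou et al. (2022), the feature extractor is frozen, so the model is $x\mapsto(m\circ v)^\top x$. The data are centered, and we omit the intercept.

Their Algorithm 1 applies a sigmoid to $(\log\frac{s_j}{1-s_j}+L_j)/\tau$, where $L_j$ is the difference of two independent Gumbel variables. Since $L_j$ is logistic, the gate can be written as
$$m_j=\Big[1+\Big(\frac{U_j(1-s_j)}{s_j(1-U_j)}\Big)^{1/\tau}\Big]^{-1},\tag{1}$$
with independent uniform $U_j\in(0,1)$. We set $m_j=s_j$ when $s_j\in\{0,1\}$. The expected risk and the expected IRMv1 penalty are
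$$\mathcal R=\sum_e\mathbb E_m\,\hat r^e(m\circ v),\qquad \mathcal J=\sum_e\mathbb E_m\|m\circ g^e(m\circ v)\|_2^2 .$$
After absorbing a factor of 4 into $\lambda$, the relaxed problem is
$$\min_{v,s}\ \mathcal L_\lambda(v,s)=\mathcal R+\lambda\mathcal J\quad\text{subject to}\quad s\in[0,1]^d,\ \ \sum_js_j\le K.\tag{2}$$
To avoid questions of attainment, we call any feasible point within $1/d$ of the infimum a *solution*. The algorithm returns $v$ together with a binary mask drawn from $\mathrm{Bernoulli}(s)$.

### 3.2. Analysis of Diffuse Masks in a Linear Case

**[Settings].** There are $k$ invariant, $d_s$ spurious and $d_r$ random features, with $d=k+d_s+d_r$. In environment $e$,
$$y=\gamma^\top x_{inv}+\epsilon_0,\qquad x_j=y+\sqrt{a_j^e}\,\epsilon_j\quad(j\text{ spurious}).$$
The variables $x_{inv}\sim\mathcal N(0,\Sigma_{inv})$, $x_r\sim\mathcal N(0,\Sigma_r)$, $\epsilon_0\sim\mathcal N(0,\sigma^2)$ and $\epsilon_j\sim\mathcal N(0,1)$ are independent. For a fixed $\kappa\ge3$, we assume:

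- The numbers $|\gamma_i|$, $\sigma^2$, $a_j^e$ and the eigenvalues of $\Sigma_{inv}$ and $\Sigma_r$ lie in $[1/\kappa,\kappa]$.
- Every spurious feature satisfies $|a_j^1-a_j^2|\ge1/\kappa$, and $d_s\ge d/\kappa$.

Fix $K\ge k\ge1$, $\delta\in(0,1)$ and $\varepsilon\in(0,\frac1{4\kappa})$. Except in Proposition 2, we assume $1/\kappa\le\tau\le2-1/\kappa$. Constants depend only on $k,K,\kappa,\delta,\varepsilon$, and $C_*$ denotes a sufficiently large one.

**All propositions and theorems assume $d\ge C_*$ and $n\ge C_*\log d$.** For every instance, they hold with probability at least $1-\delta$, simultaneously for all $\lambda\ge0$. The population case $n=\infty$ is allowed.

**[Outcomes].** Let $w=v\circ\mathbb Em$ be the mean weight vector, and let $t=\sum_{j\text{ spurious}}w_j$. Let $\Phi_{inv}$ be the indicator of the invariant features, and let $w^*=(\gamma,0,0)$. We call a point $(v,s)$

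- *invariant* if $\|s-\Phi_{inv}\|_1\le\varepsilon$ and $\|w-w^*\|_1\le\varepsilon$;
- *collapsed* if $|t-1|\le\varepsilon$, $\|w\|_2\le\varepsilon$ and $\sum_js_jv_j^2\le\varepsilon$.

At an invariant point, the returned mask equals $\Phi_{inv}$ with probability at least $1-\varepsilon$. At a collapsed point, the soft model predicts by averaging spurious features, and the returned weights have expected squared norm at most $\varepsilon$. The returned model then has expected risk at least $\operatorname{Var}(y)-O(\sqrt\varepsilon)$, even in the training environments.

The key quantity is
$$B=\Big(\sum_{j=1}^dj^{-1/\tau}\Big)^2.$$
Let $s^\circ=(K/d)\mathbf 1$. This is the projection of the published initial value $s=\mathbf 1$ onto the budget.

**Proposition 1 (Leakage at the Uniform Mask).** *There is a vector $v^\circ$ such that $\mathcal R\le C/B$ and $\mathcal J\le C/B$ at $(v^\circ,s^\circ)$.*

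Thus, for $\tau\ge1$, a constant budget allows both terms to vanish as $d\to\infty$. At higher temperatures the penalty can be avoided entirely.

**Proposition 2 (High Temperature).** *Fix $\tau>2$, and let $C_*$ also depend on $\tau$. For every $\lambda\ge0$, every solution of (2) is collapsed.*

## 4. The Limits of Relaxed SparseIRM

### 4.1. Penalty Weight and Sample Complexity

**Theorem 1.** *The solutions of (2) satisfy the following.*

1. *If $K=k$ and $C_*B\le\lambda\le n/C_*$, every solution is invariant.*
2. *If $1+\lambda\le B/C_*$, every solution is collapsed.*
3. *If $K=k$ and $\lambda\ge C_*n$, every solution has $|w_i|\le\varepsilon$ for some invariant feature $i$.*

The weight must be at least of order $B$ to reject the diffuse mask. It must be at most of order $n$, or sampling noise rejects the invariant mask.

For $K=k$, let $n^*(d,\tau)$ be the least $n_0$ with the following property. For each $n\ge n_0$, there is a $\lambda$ such that, on every instance and for every ordering of its features, all solutions are invariant with probability at least $3/4$.

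**Corollary 1.** *For large $d$, uniformly over $\tau\in[1/\kappa,2-1/\kappa]$,*
$$n^*(d,\tau)\asymp\log d+B.$$

| Fixed temperature | Order of $B$ | Sample complexity |
|---|---|---|
| $0<\tau<1$ | $1$ | $\Theta(\log d)$ |
| $\tau=1$ | $\log^2d$ | $\Theta(\log^2d)$ |
| $1<\tau<2$ | $d^{2-2/\tau}$ | $\Theta(d^{2-2/\tau})$ |
| $\tau>2$ | not used | infinite, by Proposition 2 |

For $\tau\le1$ we have $B\asymp\min\{\log d,(1-\tau)^{-1}\}^2$. The logarithmic guarantee therefore survives exactly when $1-\tau$ is at least of order $1/\sqrt{\log d}$.

### 4.2. A Barrier to Training

More data and a larger $\lambda$ correct the global minimum. The next theorem shows that they do not make it reachable by descent.

**Theorem 2.** *Fix $A\ge1$, let $C_*$ also depend on $A$, and suppose $B\ge C_*$. Let $(v^\ell,s^\ell)_{\ell\ge0}$ be feasible points with $s^0=s^\circ$ and $|t^{\ell+1}-t^\ell|\le1/2$. Let $\lambda_\ell\ge0$ be penalty weights. Assume one of the following:*

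*(a) For all $\ell$, $\ \mathcal L_{\lambda_\ell}(v^\ell,s^\ell)\le A\min_v\mathcal L_{\lambda_\ell}(v,s^\circ)$.*

*(b) The vector $v^0$ minimizes $\mathcal L_{\lambda_0}(\cdot,s^\circ)$, the sequence $\lambda_\ell$ is nondecreasing, and the step from $\ell$ to $\ell+1$ does not increase $\mathcal L_{\lambda_{\ell+1}}$.*

*Then every iterate is collapsed.*

The condition on $B$ holds for $\tau\ge1$ once $d$ is large. Case (b) includes continuous descent paths and penalty warm-up. Case (a) shows that the trap persists when the loss may rise by any fixed factor.

### 4.3. Clipping Restores the Logarithmic Rate

**Proposition 3.** *Replace each gate $m_j$ by $\max\{2m_j-1,0\}$, and let $K=k$. If $C_*\le\lambda\le n/C_*$, every solution is invariant.*

So $O(\log d)$ samples suffice with clipped gates, on the same instances and at the same temperatures. The term $B$ in Corollary 1 is caused by gates below $1/2$.

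## 5. Limitations

We treat a linear Gaussian model with a fixed budget, a frozen extractor and the plug-in IRMv1 penalty. The results do not cover the experiments of Zhou et al. (2022), which keep half of the weights of a deep network.

The temperature is fixed, as in their Algorithm 1, whereas Zhou et al. (2021) anneal it. Under annealing, Theorem 1 describes the final objective, but Theorem 2 does not apply. Theorem 2 also requires the weights to be approximately fitted before the mask moves.

Proposition 3 concerns global minimization only. The boundary value $\tau=2$ is left open.

## 6. Conclusion

In the linear model that motivates SparseIRM, the Gumbel-Softmax relaxation has a statistical cost equal, up to constants, to the squared generalized harmonic number $B$. This cost is bounded at fixed temperatures below 1 and diverges from temperature 1 onward. The leakage that causes it also creates a barrier to descent that no penalty weight removes.

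# Supplemental Material

Section A.1 fixes one event on which all arguments are deterministic. Section A.2 contains the lemmas. The remaining sections prove the results in the order stated.

## A. Proofs

### A.1. Basics

The constants $c,C>0$ may change from line to line and do not depend on $C_*$. We write $o(1)$ for a quantity that tends to zero as $C_*\to\infty$, uniformly over everything allowed by the statement being proved.

Put $p=1/\tau$ and $M_i(s)=\mathbb Em^i$ for a gate with parameter $s$. A feature is *open* if $s_j>1/2$ and *closed* otherwise. We denote these two sets by $O$ and $T$. The budget gives $|O|\le2K$. By symmetry and monotonicity of (1), $M_1(s_j)\ge1/2$ for open $j$. Define
$$N=\sum_js_j(1-s_j)v_j^2,\qquad G=\sum_e\sum_js_j\,g_j^e(w)^2.$$

**Population identities.** Let $r^e$ and $\bar g^e$ be the population versions of $\hat r^e$ and $g^e$. Let $b=\mathbb E[y(y-w^\top x)]$, which does not depend on $e$. Expanding the model gives
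$$r^e(w)=\|w_{inv}-(1-t)\gamma\|_{\Sigma_{inv}}^2+(1-t)^2\sigma^2+\sum_{j\text{ spurious}}a_j^ew_j^2+\|w_r\|_{\Sigma_r}^2,\tag{3}$$
$$r^e(w)=b+\sum_jw_j\bar g_j^e(w),\qquad \bar g_j^e(w)=a_j^ew_j-b\quad(j\text{ spurious}).\tag{4}$$
Replacing $1-t$ by $-t$ in (3) gives $\operatorname{Var}(w^\top x)$. Hence the covariance of $x$ has smallest eigenvalue at least $c$.

**The good event.** Let $\hat\Sigma^e=\hat{\mathbb E}^exx^\top$ and $\xi^e=\hat{\mathbb E}^e[x_{inv}\epsilon_0]$. Let $w^\circ$ equal $1/d_s$ on the spurious features and zero elsewhere. With probability at least $1-\delta$, the following hold:

- **(E1)** Every empirical second moment of $(x,y)$ is within $\zeta=C\sqrt{\log d/n}=o(1)$ of its mean.
- **(E2)** $\|\xi^e\|_2\le C/\sqrt n$ and $|\xi^1_1-\xi^2_1|\ge c/\sqrt n$.
- **(E3)** $\hat r^e(w^\circ)\le C/d$.

Indeed, (E1) follows from Bernstein's inequality and a union bound. The upper bound in (E2) and the bound (E3) follow from Markov's inequality, using $r^e(w^\circ)\le\kappa/d_s$. Given the invariant features, $\xi_1^1-\xi_1^2$ is a centered Gaussian with variance $\sigma^2(\hat\Sigma^1_{11}+\hat\Sigma^2_{11})/n$. This gives the lower bound in (E2).

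We work on this event from now on. All entries of $\hat\Sigma^e$ are bounded, its diagonal entries are at least $c$, and
$$\|g^e(w)-\bar g^e(w)\|_\infty\le\zeta(1+\|w\|_1),\qquad|\hat r^e(w)-r^e(w)|\le\zeta(1+\|w\|_1)^2.\tag{5}$$
The smallest eigenvalue of $\hat\Sigma^1_{OO}$ is at least $c-2K\zeta\ge c/2$. Solving $g^1_O(w)=\hat\Sigma^1_{OO}w_O+\hat\Sigma^1_{OT}w_T-\hat{\mathbb E}^1[x_Oy]$ for $w_O$ gives
$$\|w\|_1\le C\big(1+\|w_T\|_1+\|g^1_O(w)\|_2\big).\tag{6}$$
Independence of the gates and Cauchy–Schwarz give, respectively,
$$\mathcal R=\sum_e\Big(\hat r^e(w)+\sum_j\hat\Sigma^e_{jj}v_j^2\operatorname{Var}m_j\Big),\qquad g_j^e(w)^2\le C\hat r^e(w).\tag{7}$$

**Collapse criterion.** *If $r^1(w)=o(1)$ and $N=o(1)$, the point is collapsed.* By (3), we have $t=1+o(1)$ and $\|w\|_2=o(1)$. Moreover, $\sum_js_jv_j^2\le2N+4\|w_O\|_2^2=o(1)$.

### A.2. Technical Lemmas

For $x\ge1$, let $H(x)=\int_0^x\min\{1,u^{-p}\}\,du$. Then $B\asymp H(d)^2$. Put $\theta=\min\{2p-1,3/4\}$, which is at least $c$ when $\tau\le2-1/\kappa$. For $x,z\ge1$,
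$$H(xz)=H(x)+x^{1-p}(H(z)-1)\le H(x)H(z),\qquad H(z)^2\le64z^{1-\theta}.\tag{8}$$
The first inequality uses $H(x)\ge x^{1-p}$. For the second, bound the integrand by $u^{-(1+\theta)/2}$. In particular, $B\le Cd$.

**Lemma 1 (Gates).** *For each $\tau>0$:*

*(a) $m\le C\min\{1,(s/U)^p\}$. If $U\le1/2$, then also $m\ge c\min\{1,(s/U)^p\}$.*

*(b) The density of $m$ on $[1/8,7/8]$ is at least $cs(1-s)$. Hence $\operatorname{Var}m\ge cs(1-s)$, and $\mathbb E[m^2(\alpha m+\beta)^2]\ge cs(1-s)\alpha^2$ for all real $\alpha,\beta$.*

*On $1/\kappa\le\tau\le2-1/\kappa$ the constants are uniform, and moreover:*

*(c) $M_1(s)\asymp sH(1/s)$, $\ M_2(s)\asymp s$, and $\operatorname{Var}m\asymp s(1-s)$.*

*Proof.* (a) The ratio inside (1) is at least $U/(2s)$ when $s\le1/2$. It is at most $2U/s$ when $U\le1/2$. For $s>1/2$, the upper bound follows from $m\le1$.

(b) Let $S$ be the sigmoid. Then $\Pr(m\le x)=S(\tau\operatorname{logit}x-\operatorname{logit}s)$. Differentiate, and use $S'(u+h)\ge e^{-|h|}S'(u)$ together with $S'(-\operatorname{logit}s)=s(1-s)$. The two consequences follow by integrating over $[1/8,7/8]$.

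(c) The envelope in (a) is nonincreasing in $U$, so the range $U\le1/2$ carries at least half of each of its moments. Thus
$$M_i(s)\asymp s\int_0^{1/s}\min\{1,u^{-ip}\}\,du\qquad(i=1,2).$$
For $i=2$ the integral lies in $[1,C]$, since $2p\ge1+c$. Finally, $1-m$ is a gate with parameter $1-s$, so $\operatorname{Var}m\le\min\{M_2(s),M_2(1-s)\}$. ∎

Since $M_1^2\le M_2\le Cs$, we obtain
$$\sum_j(1-s_j)w_j^2\le CN.\tag{9}$$

**Lemma 2 (Leakage).** *Let $T'\subseteq T$ satisfy $\sum_{j\in T'}s_j\le\mu$, where $0<\mu\le K$. Then*
$$\|w_{T'}\|_1^2\le CNB\mu^\theta.$$
*If $\tau\le1$ and $1/d\le\mu\le1$, the factor $\mu^\theta$ can be replaced by $\mu$.*

*Proof.* Features with $s_j=0$ contribute nothing. By Cauchy–Schwarz and Lemma 1(c),
$$\|w_{T'}\|_1^2\le\Big(\sum_{T'}s_jv_j^2\Big)\sum_{T'}\frac{M_1(s_j)^2}{s_j}\le CN\sum_{T'}s_jH(1/s_j)^2.$$
Put $D=d/\mu$. If $s_j\ge1/D$, the last summand is at most $s_jH(D)^2$. Otherwise, (8) bounds it by
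$$s_jH(D)^2H\big(1/(s_jD)\big)^2\le64H(D)^2/D.$$
The sum is therefore at most $65\mu H(d/\mu)^2$.

For $\mu\le1$, (8) gives $H(d/\mu)^2\le CB\mu^{\theta-1}$. For $1<\mu\le K$, use $H(d/\mu)\le H(d)$. If $p\ge1$ and $1\le1/\mu\le d$, the identity in (8) gives $H(d/\mu)\le2H(d)$. ∎

**Lemma 3 (Penalty).** *At every feasible point, $\mathcal J\asymp N+G$. Moreover, $\mathcal J\le C_0\mathcal R$ for a constant $C_0\ge1$.*

*Proof.* Fix $e$ and $j$. Put $N_j=s_j(1-s_j)v_j^2$ and $J_j=\mathbb E[m_j^2g_j^e(m\circ v)^2]$. Write
$$g_j^e(m\circ v)=q+h,\qquad q=\hat\Sigma^e_{jj}v_j\big(m_j-M_1(s_j)\big).$$
Then $h$ is independent of $m_j$, with mean $g_j^e(w)$ and variance at most $CN$. Also $\mathbb E[m_j^2q^2]\le CN_j$.

Conditioning on $h$ and applying Lemma 1(b) gives $J_j\ge cN_j$. It follows that
$$cs_jg_j^e(w)^2\le\mathbb E[m_j^2h^2]\le2J_j+CN_j\le CJ_j.$$
In the other direction,
$$J_j\le2\mathbb E[m_j^2q^2]+2\mathbb E[m_j^2h^2]\le CN_j+Cs_j\big(g_j^e(w)^2+N\big).$$
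Summing over $e$ and $j$, and using $\sum_js_j\le K$, proves the first claim. By (7) and Lemma 1, both $N$ and $G$ are at most $C\mathcal R$. This proves the second. ∎

**Lemma 4 (Two Separated Regions).** *Fix a constant $A'$, and suppose $B\ge C_*$. Every feasible point with $\mathcal J\le A'/B$ is either collapsed or satisfies*
$$|t|\le\varepsilon\quad\text{and}\quad\sum_{j\text{ spurious}}s_j\le\varepsilon.\tag{10}$$

*Proof.* Lemma 3 gives $N,G\le C/B=o(1)$. Lemma 2 and (6) then give $\|w\|_1\le C$, and (9) gives $\|w_T\|_2=o(1)$. By (5), empirical and population gradients differ by $o(1)$ in every coordinate.

Let $\mu_0\le\varepsilon$ be a small positive constant. Suppose first that the spurious features have total mass $\sum s_j\le\mu_0$. They are then all closed, and Lemma 2 gives $t^2\le C\mu_0^\theta$. We choose $\mu_0$ so that this is at most $\varepsilon^2$. Then (10) holds.

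Suppose instead that their mass exceeds $\mu_0$. Some spurious $j$ then has $\sum_eg_j^e(w)^2\le G/\mu_0=o(1)$. By (4), $a_j^ew_j-b=o(1)$ for both values of $e$. Subtracting gives $w_j=o(1)$, and hence $b=o(1)$.

We now bound $r^1(w)=b+\sum_jw_j\bar g_j^1(w)$ by splitting the sum into three groups.

- The open features contribute $o(1)$, since $\|g_O^1(w)\|_2^2\le2G$ and $\|w\|_1\le C$.
- By (4), the closed spurious features contribute at most $\kappa\|w_T\|_2^2+|b|\|w\|_1=o(1)$.
- The other closed features have covariance of norm at most $\kappa$. By Cauchy–Schwarz, they contribute at most $\|w_T\|_2\sqrt{\kappa r^1(w)}$. This is $o(1)$, because $r^1(w)\le C(1+\|w\|_1)^2$.

Thus $r^1(w)=o(1)$, and the collapse criterion applies. ∎

### A.3. Proof of Proposition 1

Set $v^\circ=w^\circ/M_1(K/d)$, so that the mean weight vector is $w^\circ$. By Lemma 1(c), $d_s\ge d/\kappa$ and (8),
$$N\le\frac{K/d}{d_sM_1(K/d)^2}\le\frac C{H(d/K)^2}\le\frac CB.$$
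Now (7) and (E3) give $\mathcal R\le C/d+C/B\le C/B$. Lemma 3 gives $\mathcal J\le C/B$. ∎

Lemma 3 also gives $\mathcal L_\lambda\ge(1+\lambda)\mathcal J/C_0$. Comparing with $(v^\circ,s^\circ)$, we conclude that every solution satisfies
$$\mathcal L_\lambda\le C(1+\lambda)/B,\qquad\mathcal J\le C/B.\tag{11}$$

### A.4. Proof of Proposition 2

Here $p<1/2$. Choose $\rho$ with $2p<\rho<\min\{4p,1\}$. Integrating Lemma 1(a) gives
$$M_1(s)\asymp s^p,\qquad M_2(s)\le Cs^{2p},\qquad M_4(s)\le Cs^\rho.$$

Give every spurious feature the same small probability $s$, give all other features probability zero, and set $v=w^\circ/M_1(s)$. Then $\sum_jv_j^2\operatorname{Var}m_j\le C/d$, so $\mathcal R\le C/d$ by (7) and (E3).

In the decomposition $q+h$ from the proof of Lemma 3, we now have $\mathbb Eh^2\le C$ and $\mathbb E[m_j^2q^2]\le Cv_j^2M_4(s)$. Hence
$$J_j\le C\big(s^{2p}+s^{\rho-2p}\big)\to0\quad\text{as }s\to0.$$
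So $\inf\mathcal L_\lambda\le C/d$ for every $\lambda$, and every solution has $\mathcal R\le C/d$.

Consider a closed gate with $s>0$, and put $z=(1-s)/s\ge1$. Its values on $U\le1/4$ and on $U\ge1/2$ differ by at least
$$\frac1{1+(z/3)^p}-\frac1{1+z^p}\ge cs^p.$$
Therefore $\operatorname{Var}m\ge cM_1(s)^2$.

At a solution, (7) now gives $\|w_T\|_2^2\le C/d$, and so $\|w_T\|_1\le C$. By (6) and (7), $\|w\|_1\le C$. Then (5) gives $r^1(w)=o(1)$. Lemma 1(b) and (7) give $N\le C\mathcal R=o(1)$. The collapse criterion applies. ∎

### A.5. Proof of Theorem 1

**Part 1.** At $(w^*,\Phi_{inv})$ the gates are deterministic. There, $\mathcal R=2\sigma^2+o(1)$ and $\mathcal J=\sum_e\|\xi^e\|_2^2\le C/n$. Every solution therefore satisfies
$$\mathcal R+\lambda\mathcal J\le2\sigma^2+o(1).$$
Hence $N,G\le C/\lambda=o(1/B)$. Lemma 2 gives $\|w_T\|_1=o(1)$, and (6) gives $\|w\|_1\le C$.

For an open spurious feature $j$, both $g_j^1(w)$ and $g_j^2(w)$ are $o(1)$. By (4) and (5), $(a_j^1-a_j^2)w_j=o(1)$. Since $|O|\le2K$, it follows that $t=o(1)$.

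By (5) and (7), $\sum_er^e(w)\le2\sigma^2+o(1)$. Then (3) gives $\|w_{inv}-\gamma\|_2=o(1)$. By (9), each invariant feature has $1-s_i=o(1)$.

Since $K=k$, the other features have total mass $o(1)$. They are thus all closed, and their mean weights have $\ell_1$ norm $o(1)$. The solution is invariant.

**Part 2.** Here $B\ge C_*$. By (11) and Lemma 3, $\mathcal R=o(1)$ and $N,G\le C/B=o(1)$. Lemma 2 and (6) give $\|w\|_1\le C$. Then (5) and (7) give $r^1(w)=o(1)$, and the collapse criterion applies.

**Part 3.** Comparison with $(v,s)=(0,0)$ shows that every solution has $\mathcal J\le C/\lambda$. Together with (11), this gives
$$N,G\le C/\Lambda,\qquad\Lambda=\max\{\lambda,B\}.$$
Suppose that $|w_i|>\varepsilon$ for every invariant $i$. By (9), each such feature has $1-s_i\le C/\Lambda$. Since $K=k$, the other features have total mass at most $C/\Lambda=o(1)$. So $O$ is exactly the invariant set.

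*Step 1) We show that $\|w_T\|_1^2\log d=o(1)$.*

If $\tau\le1$, apply the second form of Lemma 2 with $\mu=\max\{C/\lambda,1/d\}$. It gives $\|w_T\|_1^2\le C\mu$. We have $\mu\log d=o(1)$, because $\lambda\ge C_*^2\log d$.

If $\tau>1$, then $B\ge\log^2d$. Applying Lemma 2 with $\mu=C/B$ gives $\|w_T\|_1^2\le CB^{-\theta}$. For $\tau\le8/7$ we have $\theta=3/4$, so this is $O(\log^{-3/2}d)$. For $\tau>8/7$ we have $B\ge d^{1/4}$, so it is $O(d^{-c})$.

*Step 2) We show that the sampling noise cannot be cancelled.*

On the invariant coordinates,
$$g_O^e(w)=\big(\hat\Sigma^e(w-w^*)\big)_O-\xi^e,\qquad\|g_O^e(w)\|_2\le\sqrt{2G}=o(n^{-1/2}).$$
Solving for $w_O-\gamma$ and using (E2) gives $\|w-w^*\|_1\le C(n^{-1/2}+\|w_T\|_1)$.

The population covariance of an invariant feature with any feature is the same in both environments. Subtracting the two equations for the first invariant feature therefore gives
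$$|\xi_1^1-\xi_1^2|\le o(n^{-1/2})+2\zeta\|w-w^*\|_1\le n^{-1/2}\Big(o(1)+C\zeta+C\|w_T\|_1\sqrt{\log d}\Big).$$
By Step 1, the right side is $o(n^{-1/2})$. This contradicts (E2). ∎

### A.6. Proof of Corollary 1

Take $\delta=1/4$. Part 1 of Theorem 1 with $\lambda=C_*B$ gives $n^*\le C'(\log d+B)$ for a constant $C'$.

Suppose $B\ge4C_*^3\log d$, and put $n=\lfloor B/(2C_*^2)\rfloor\ge C_*\log d$. Every $\lambda$ then falls under part 2 or part 3. In either case, every solution has an invariant feature with $|w_i|\le\varepsilon$. Since $|\gamma_i|>2\varepsilon$, no solution is invariant. Hence $n^*\ge B/(2C_*^2)$.

It remains to show that $n^*\ge c\log d$. Take identity covariances, $\gamma=\mathbf 1$, $\sigma=1$, $a_j^1=1$, $a_j^2=2$ and $d_s,d_r\ge d/3$. Place the last invariant feature in any of the $d_r+1$ positions shared with the random features.

Any two of the resulting data laws differ only in the conditional mean of $y$ given the non-spurious features. Their Kullback–Leibler divergence is $2n$. The corresponding success events are disjoint. By Fano's inequality, their average probability is at most
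$$\frac{2n+\log2}{\log(d_r+1)}.$$
This reaches $3/4$ only if $n\ge c\log d$. ∎

### A.7. Proof of Theorem 2

We first show that every iterate has $\mathcal J\le C/B$. In case (a), this follows from Proposition 1 and $\mathcal L_\lambda\ge(1+\lambda)\mathcal J/C_0$.

In case (b), consider
$$\Psi_\lambda=\frac{\mathcal R+\lambda\mathcal J}{1+C_0\lambda}.$$
Since $\mathcal J\le C_0\mathcal R$, this quantity is nonincreasing in $\lambda$ and at least $\mathcal J/C_0$. Consequently,
$$\Psi_{\lambda_{\ell+1}}(v^{\ell+1},s^{\ell+1})\le\Psi_{\lambda_{\ell+1}}(v^\ell,s^\ell)\le\Psi_{\lambda_\ell}(v^\ell,s^\ell).$$
The initial value is at most $C/B$ by Proposition 1, which proves the claim.

Lemma 4 now applies to every iterate. The initial spurious mass is $Kd_s/d\ge1/\kappa>\varepsilon$, so (10) fails and the first iterate is collapsed. Moving from a collapsed point to one satisfying (10) would change $t$ by at least $1-2\varepsilon>1/2$. By induction, every iterate is collapsed. ∎

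### A.8. Proof of Proposition 3

By (1), $m>1/2$ exactly when $U<s$. The clipped gate therefore has $M_1(s),M_2(s)\le s$.

By Lemma 1(b), its density on $[1/4,3/4]$ is at least $cs(1-s)$, so both consequences in Lemma 1(b) remain valid. Together with monotonicity in $s$, this also gives $M_2(s)\ge cs$. Clipping is 2-Lipschitz, so the variance is at most $Cs(1-s)$. Thus (9) and Lemma 3 hold for clipped gates.

In place of Lemma 2, Cauchy–Schwarz gives
$$\|w_T\|_1^2\le\Big(\sum_Ts_j|v_j|\Big)^2\le2KN.$$
The proof of part 1 of Theorem 1 now applies with $B$ replaced by 1. ∎
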